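# Extrapolated Multiplier Methods and Superlinear Convergence with a Fixed Penalty in Convex Programming

Claude

*Autonomous unpublished manuscript*

*The method of multipliers and the proximal method of multipliers are supplied with an extrapolation step that uses only the approximate solutions and values of their usual subproblems. The penalty parameter stays fixed. The modified methods converge whenever a dual solution, respectively a saddle point, exists. They converge superlinearly if, at the limit, the customary error bound holds and the proximal mapping is directionally differentiable. Solutions need not be unique. The second condition is automatic for semialgebraic data. For the method of multipliers, both conditions hold on every convex polynomial program that has a Kuhn–Tucker point. The error bound alone is shown to be insufficient for any deterministic multiplier rule with bounded penalties.*

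## 1. Introduction

We study the problem

$$\text{minimize } f_0(x)\ \text{ subject to } x\in C,\quad F(x)=(f_1(x),\dots,f_m(x))\le 0, \tag{P}$$

in which $C\subset R^n$ is nonempty, closed and convex and the $f_i:C\to R$ are convex and lower semicontinuous. The Lagrangian is $l(x,y)=f_0(x)+y\cdot F(x)$ on $C\times R^m_+$. It is $+\infty$ for $x\notin C$, and $-\infty$ for $x\in C$, $y\not\ge0$. The dual problem (D) is to maximize $g(y)=\inf_x l(x,y)$. For a penalty parameter $c>0$, the augmented Lagrangian is

$$L(x,y)=\max_\eta\{l(x,\eta)-|\eta-y|^2/2c\}. \tag{1.1}$$

For $x\in C$ the maximum occurs at $Y(x,y)=\max\{0,\,y+cF(x)\}$, taken componentwise.

The *method of multipliers* approximately minimizes $L(\cdot,y)$ and passes from $y$ to $Y(x,y)$. The *proximal method of multipliers* adds a quadratic proximal term to the minimand. Rockafellar [1] identified both with the proximal point algorithm [2] for a maximal monotone operator $T$. His rate theorems [1, Theorems 5 and 8] assume that $T^{-1}$ is Lipschitz continuous at the origin with modulus $a$. They give linear convergence with ratio $a/(a^2+c^2)^{1/2}$, and superlinear convergence when $c$ is driven to infinity.

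Later work replaced the Lipschitz hypothesis by error bounds that admit multiple solutions (Luque [3], Cui, Sun and Toh [4], Rockafellar [5], Li, Rockafellar and Sun [6]). For bounded $c$ the rates there are still linear. Large values of $c$, however, bring back the ill-conditioning that multiplier methods were meant to avoid.

We show that superlinear convergence is available with any fixed $c$. The subproblems and their stopping tests are those of [1]. Only the choice of the point at which the next subproblem is posed is changed. The work is divided into stages, which eventually contain at most $2N$ subproblems each, where $N=m$ or $N=n+m$. The ratio of the errors at consecutive stages tends to zero under two conditions at the limit point:

- the error bound just mentioned;
- directional differentiability of the proximal mapping.

The second condition holds for all semialgebraic problems, so for these the hypotheses of [1] already suffice. Both conditions hold for almost every solvable linear perturbation of an arbitrary convex program. For the method of multipliers, they hold on every program with convex polynomial $f_i$ and polyhedral $C$ that has a Kuhn–Tucker point. No constraint qualification, second-order condition or strict complementarity enters this last assertion.

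Other routes to superlinear convergence are known, and they ask for more.

- Newton updates of the multipliers rest on the strong second-order conditions [7].
- Secant updates of the proximal iteration (Burke and Qian [8], Themelis and Patrinos [9]) are analyzed at an isolated solution, under differentiability with additional control of the remainder.
- Nonsmooth Newton methods use generalized Jacobians [10], [11]. The finite-difference versions in [12] assume these to be nonsingular.
- Nonquadratic penalties of unbounded curvature act like a growing $c$ [7], [13].

To our knowledge, superlinear convergence has not previously been obtained from fixed-penalty subproblem solutions alone under the two conditions above.

Our construction rests on Euler's identity. If $M-M(\bar z)$ is positively homogeneous of degree two about $\bar z$, then $\nabla M(z)\cdot(z-\bar z)=2(M(z)-M(\bar z))$, which is linear in the unknowns $\bar z$ and $M(\bar z)$. Jacobson and Oksman [14] based a minimization method on this observation. We apply it to the optimal value of the subproblem, which in the proximal method is neither convex nor concave. Two subproblems suffice to eliminate $M(\bar z)$ and produce a hyperplane that nearly contains a solution.

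We then project onto intersections of such hyperplanes. This device, the linear independence argument that goes with it, and the use of a fallback method come from Charisopoulos and Davis [15], the closest earlier work. They treat sharp semismooth functions with known minimum value and available subgradients. For the residual of a proximal mapping, that would require generalized derivatives of the mapping.

The value functions and the two conditions are examined in §2, and the general convergence theorem is proved in §3. The applications occupy §§4 and 5. The limitation theorem for the error bound alone is in §4.

## 2. Representation in terms of value functions

Fix $c>0$. In each of the following cases, the *subproblem at $z$* is to minimize a function $\phi_z$. An approximate minimizer $\xi\in C$ determines a point $z^+$ and is required to pass a test with tolerance $\delta$.

*Dual case.* Assume $g\not\equiv-\infty$. Here $z=y$, $N=m$, $T=-\partial g$ and $J=-I$. We take $\phi_z(\xi)=L(\xi,y)$ and $z^+=Y(\xi,y)$, with the test

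$$\phi_z(\xi)-\inf\phi_z\le \delta^2|z^+-z|^2/2c. \tag{2.1}$$

*Minimax case.* Here $z=(x,y)$, $N=n+m$, $T(z)=\{(v,u)\mid (v,-u)\in\partial l(x,y)\}$ and $J(x,y)=(x,-y)$. We take $\phi_z(\xi)=L(\xi,y)+|\xi-x|^2/2c$ and $z^+=(\xi,Y(\xi,y))$, with the test

$$\operatorname{dist}(0,\partial\phi_z(\xi))\le \delta|z^+-z|/c. \tag{2.2}$$

These are the tests $(\mathrm B_1'')$ and $(\mathrm B''')$ of [1]. As there, we suppose that a point passing the test is produced whenever one is requested.

In both cases $T$ is maximal monotone. The set $Z=T^{-1}(0)$ consists of the solutions of (D) in the dual case and of the saddle points of $l$ in the minimax case. The mapping $P=(I+cT)^{-1}$ has fixed point set $Z$ and satisfies [2]

$$|Pz-Pz'|^2+|(z-Pz)-(z'-Pz')|^2\le|z-z'|^2. \tag{2.3}$$

Define

$$M(z)=c\inf\phi_z,\qquad \mu=c\,\phi_z(\xi),\qquad s=J(z-z^+).$$

The quantities $\mu$ and $s$ are known once the subproblem has been solved. We call $\rho(z)=|s|$ the *residual* at $z$.

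**Proposition 1.** *The function $M$ is finite and differentiable, and $\nabla M=J(I-P)$ is Lipschitz continuous with constant 1. If the test is passed with tolerance $\delta$, then*

$$|s-\nabla M(z)|\le\delta|s|,\qquad 0\le\mu-M(z)\le\delta^2|s|^2/2. \tag{2.4}$$

*Proof.* In the dual case, $M(y)=\max_\eta\{cg(\eta)-|\eta-y|^2/2\}$ by [1, (4.11)]. Thus $-M$ is a Moreau envelope, and $\nabla M=P-I$. Moreover $|z^+-Pz|^2\le2c(\phi_z(\xi)-\inf\phi_z)$ by [1, Proposition 6]. With (2.1) this gives (2.4).

In the minimax case, $M(z)$ is the saddle value of

$$\Psi_z(\xi,\eta)=c\,l(\xi,\eta)+|\xi-x|^2/2-|\eta-y|^2/2,$$

and the saddle point is $(\xi^*,\eta^*)=Pz$ [1, (5.3)]. For $\Delta=(\Delta_x,\Delta_y)$ we have

$$\Psi_{z+\Delta}(\xi,\eta)=\Psi_z(\xi,\eta)+(x-\xi)\cdot\Delta_x+(\eta-y)\cdot\Delta_y+|\Delta_x|^2/2-|\Delta_y|^2/2.$$

Put $\xi=\xi^*$, use $\Psi_z(\xi^*,\eta)\le M(z)-|\eta-\eta^*|^2/2$, and maximize over $\eta$. This and the symmetric argument yield

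$$-|\Delta_y|^2/2\le M(z+\Delta)-M(z)-J(z-Pz)\cdot\Delta\le|\Delta_x|^2/2,$$

which proves the gradient formula.

Let $d=\operatorname{dist}(0,\partial\phi_z(\xi))$. Then $|z^+-Pz|\le cd$ by [1, Proposition 8], and $\phi_z(\xi)-\inf\phi_z\le cd^2/2$ by strong convexity. Hence (2.2) gives (2.4). In both cases the Lipschitz bound follows from (2.3). ∎

All tolerances will be at most $1/100$. For $\bar z\in Z$, (2.3) and (2.4) then imply

$$|z-Pz|\le1.01\rho(z),\qquad \rho(z)\le1.02|z-\bar z|,\qquad |z^+-\bar z|\le(1-\delta)^{-1}|z-\bar z|. \tag{2.5}$$

In particular, $\rho(z)=0$ only if $z\in Z$.

We use two conditions at a point $\bar z\in Z$. The first is the error bound:

**(L)** There is $a\ge0$ such that $\operatorname{dist}(z,Z)\le a|v|$ for all $(z,v)$ near $(\bar z,0)$ with $v\in T(z)$.

It is implied by Lipschitz continuity of $T^{-1}$ at the origin. Applying it to the pair $(Pz,(z-Pz)/c)$, we find for $z$ near $\bar z$ that

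$$\operatorname{dist}(z,Z)\le\kappa|z-Pz|,\qquad\kappa=1+a/c. \tag{2.6}$$

The second condition concerns the defect in Euler's identity. Put

$$E(z)=\nabla M(z)\cdot(z-\bar z)-2(M(z)-M(\bar z)),\qquad \omega(t)=\sup_{0<|z-\bar z|\le t}\frac{|E(z)|}{|z-\bar z|^2}.$$

**(H)** $\omega(t)\to0$ as $t\downarrow0$.

**Proposition 2.** *Condition* (H) *holds if $P$ is directionally differentiable at $\bar z$. This is so in each of the following situations.*

(a) *The set $C$ and the $f_i$ are definable in an o-minimal structure on the real field. If they are semialgebraic, then $\omega(t)=O(t^\alpha)$ for some $\alpha\in(0,1]$.*

(b) *In the minimax case, $C$ is polyhedral and the $f_i$ extend to $C^2$ functions near the primal component of $\bar z$.*

(c) *$T^{-1}$ is differentiable at the origin. That is, for some matrix $A$ and all small $v$, the set $T^{-1}(v)$ is nonempty and lies within $o(|v|)$ of $\bar z+Av$. Then* (L) *also holds.*

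(d) *$C$ is polyhedral, $f_0$ is quadratic and $F$ is affine. Then* (L) *also holds, and $\omega(t)=0$ for small $t$.*

*Proof.* In finite dimensions, the difference quotients of a directionally differentiable Lipschitz mapping converge uniformly on the unit sphere. Hence $\nabla M(\bar z+w)=G(w)+o(|w|)$ with $G$ positively homogeneous. Integration along the segment from $\bar z$ to $\bar z+w$ gives

$$M(\bar z+w)-M(\bar z)=\tfrac12G(w)\cdot w+o(|w|^2),$$

and (H) follows.

(a) The mapping $P$ is definable. Each component of $t\mapsto(P(\bar z+tw)-\bar z)/t$ is bounded and definable, so it has a limit as $t\downarrow0$ by the monotonicity theorem [16]. In the semialgebraic case $\omega$ is a semialgebraic function tending to zero, and is therefore bounded by a multiple of a positive power of $t$.

(b) Near $\bar z$ we have $T=\Phi+N_D$, where $D=C\times R^m_+$, $N_D$ is the normal cone mapping, and $\Phi(x,y)=(\nabla_xl(x,y),-F(x))$ is of class $C^1$ and monotone on $D$. Let $Q$ be the intersection of $\Phi(\bar z)^\perp$ with the tangent cone to $D$ at $\bar z$. The reduction lemma for polyhedral sets [17, Lemma 2E.4] says that, for small $q$ and $b$,

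$$b-\Phi(\bar z)\in N_D(\bar z+q)\iff b\in N_Q(q).$$

Consequently every cluster point $q$ of the bounded quotients $(P(\bar z+tw)-\bar z)/t$ satisfies $w\in q+c\Phi'(\bar z)q+N_Q(q)$. This inclusion has at most one solution, because $\Phi'(\bar z)$ is positive semidefinite on $Q-Q$. Hence the quotients converge.

(c) Condition (L) is immediate. Monotonicity makes $A$ positive semidefinite, so $A+cI$ is invertible. The vector $v=(z-Pz)/c$ is $O(|z-\bar z|)$ and satisfies $z-\bar z=(A+cI)v+o(|v|)$. Thus $P$ is differentiable at $\bar z$.

(d) The graph of $T$ is a finite union of polyhedral convex sets, and $P$ is piecewise affine [18, Chapters 11 and 12]. Condition (L) follows from Robinson's theorem that such multifunctions are locally upper Lipschitzian [19]. Also $\nabla M(\bar z+w)=G(w)$ exactly for small $w$, so $E$ vanishes near $\bar z$. ∎

Case (a) includes problems built from polynomials, norms, eigenvalues, exponentials and logarithms. Case (c) includes the strong second-order conditions [1, Proposition 2].

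Case (c) is also generic. Replacing $f_0(x)$ by $f_0(x)-v\cdot x$ and $F$ by $F+u$ changes $T$ to $T-(v,u)$ in the minimax case. Replacing only $F$ by $F+u$ changes $T$ to $T-u$ in the dual case. Mignot's theorem [20] states that a maximal monotone operator on $R^N$ is differentiable at almost every point of its domain. Applied to $T^{-1}$, it shows that (c) holds for almost every such perturbation for which $Z$ is nonempty. Genericity of this kind was used in [5] to obtain linear rates.

For smooth problems in the dual case, (L) follows by a familiar type of argument from Hoffman's bound [21]. We include the proof.

**Proposition 3.** *Suppose $C$ is polyhedral, $l$ has a saddle point with primal component $\bar x$, and the $f_i$ extend to functions with Lipschitz continuous gradients near $\bar x$. Then in the dual case* (L) *holds at every $\bar y\in Z$.*

*Proof.* Let $q(y)$ be the projection of $-\nabla_xl(\bar x,y)$ on the tangent cone to $C$ at $\bar x$. Then

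$$|q(y)|=\operatorname{dist}(-\nabla_xl(\bar x,y),N_C(\bar x)),\qquad \nabla_xl(\bar x,y)\cdot q(y)=-|q(y)|^2.$$

The set $Z$ is described by the polyhedral system $y\ge0$, $y\cdot F(\bar x)=0$, $-\nabla_xl(\bar x,y)\in N_C(\bar x)$. Hoffman's bound therefore gives a constant $\beta$ such that

$$\operatorname{dist}(y,Z)\le\beta\big(|q(y)|+|y\cdot F(\bar x)|\big)\quad\text{for } y\ge0.$$

Let $\Lambda>0$ be a Lipschitz constant for $\nabla_xl(\cdot,y)$ near $\bar x$, valid for all $y$ near $\bar y$. For such $y\ge0$ the vector $q(y)$ is small, so $\bar x+q(y)/\Lambda\in C$. Evaluating $l(\cdot,y)$ at this point, we get

$$g(y)\le f_0(\bar x)-|y\cdot F(\bar x)|-|q(y)|^2/2\Lambda.$$

Hence $\max g-g(y)\ge\lambda\operatorname{dist}(y,Z)^2$ near $\bar y$, for some $\lambda>0$. For $v\in T(y)$, concavity bounds the left side by $|v|\operatorname{dist}(y,Z)$. ∎

## 3. The extrapolated proximal point algorithm

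The $j$th subproblem to be solved is given a tolerance $\delta_j\ge0$, where

$$\textstyle\sum_j\delta_j\le1/100. \tag{3.1}$$

If a residual ever vanishes, a point of $Z$ has been found and the computation stops. We assume in the descriptions below that this does not occur.

Suppose the subproblem at $w$ has returned $(s,\mu)$. Solve the subproblem at $w'=w-s/4$, obtaining $(s',\mu')$, and set

$$p=\frac{s-s'}{|s|},\qquad b=\frac{2(\mu-\mu')-s\cdot s'/4}{|s|},\qquad H(w)=\{\zeta\mid p\cdot(w-\zeta)=b\}. \tag{3.2}$$

The next result shows that $H(w)$ stays away from $w$, while its equation is nearly satisfied by $\bar z$.

**Proposition 4.** *One has $|p|\le1$ and $b\ge|s|/10$. If $\bar z\in Z$, $|w-\bar z|\le t$, and both tolerances are at most $\delta$, then*

$$|s|\,\big|p\cdot(w-\bar z)-b\big|\le3\big(\omega(2t)+2\delta\big)t^2. \tag{3.3}$$

*Proof.* Proposition 1 gives

$$|s'|\le\frac{1.01+0.25}{0.99}|s|\le1.28|s|,\qquad |s-s'|\le\frac{|s|}4+\frac{|s|+|s'|}{100}\le|s|.$$

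Since $\nabla M$ has Lipschitz constant 1,

$$M(w)-M(w')\ge\nabla M(w)\cdot s/4-|s|^2/32\ge0.216|s|^2.$$

Using (2.4) once more, we obtain $b|s|\ge(0.432-0.001-0.32)|s|^2\ge|s|^2/10$.

For (3.3), observe that

$$|s|\big(p\cdot(w-\bar z)-b\big)=\big[s\cdot(w-\bar z)-2(\mu-M(\bar z))\big]-\big[s'\cdot(w'-\bar z)-2(\mu'-M(\bar z))\big].$$

By (2.4) and (2.5), the first bracket is at most

$$|E(w)|+\delta|s||w-\bar z|+\delta^2|s|^2\le(\omega(2t)+2\delta)|w-\bar z|^2$$

in absolute value. The same estimate holds for the second bracket with $w'$ in place of $w$, and $|w'-\bar z|\le1.26t$. Adding the two estimates proves (3.3). ∎

A *sweep* starts from a point $w_0$ whose subproblem has been solved. For $i=0,\dots,N-1$ it does the following:

1. Form $H(w_i)$.
2. Let $w_{i+1}$ be the projection of $w_0$ on $A_{i+1}=H(w_0)\cap\dots\cap H(w_i)$. If this set is empty, end the sweep.
3. Solve the subproblem at $w_{i+1}$.

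A sweep thus requires at most $2N$ new subproblems and $N$ projections on affine sets.

**Proposition 5.** *Let $\bar z\in Z$ and $e=|w_0-\bar z|>0$. Let $\delta$ bound the tolerances of those subproblems in the sweep, including the one at $w_0$, that are posed within distance $4e$ of $\bar z$. Put $\varepsilon=12(\omega(4e)+2\delta)$. If $0<\gamma\le1$ and $\varepsilon\le(\gamma/21)^{N+2}$, then some point $w_i$ of the sweep satisfies*

$$|w_i-w_0|\le(1+\gamma)e,\qquad\rho(w_i)\le\gamma e. \tag{3.4}$$

*Proof.* Suppose not. Let $A_0=R^N$ and $\lambda=\varepsilon e/\gamma$, and write $p_i,b_i$ for the coefficients of $H(w_i)$. We show by induction on $i\le N$ that $A_i$ is a nonempty affine set of codimension $i$, and that $\sigma_i=\operatorname{dist}(\bar z,A_i)$ satisfies

$$\sigma_i+\lambda\le(21/\gamma)^i\lambda. \tag{3.5}$$

This is clear for $i=0$. The right side of (3.5) is at most $\gamma e/20$ for every $i\le N$, by the assumption on $\varepsilon$.

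Assume the assertion for some $i<N$, and let $\bar z_i$ be the projection of $\bar z$ on $A_i$. Since $w_i$ is the projection of $w_0$ on $A_i$,

$$|w_i-\bar z_i|\le e,\qquad |w_i-\bar z|\le2e,\qquad |w_i-w_0|\le|\bar z_i-w_0|\le(1+\gamma)e. \tag{3.6}$$

The failure of (3.4) now forces $\rho(w_i)>\gamma e$. Proposition 4, with $t=2e$, gives $b_i>\gamma e/10$ and

$$\big|p_i\cdot(w_i-\bar z_i)-b_i\big|\le\lambda+\sigma_i\le\gamma e/20. \tag{3.7}$$

Hence $p_i\cdot(w_i-\bar z_i)>\gamma e/20$.

The vector $w_i-\bar z_i$ is parallel to $A_i$ and has length at most $e$. Therefore the component $\hat p_i$ of $p_i$ parallel to $A_i$ has length at least $\gamma/20$. It follows that $A_{i+1}$ is nonempty and has codimension $i+1$. By (3.7), we can reach $A_{i+1}$ from $\bar z_i$ by moving a distance at most $20(\lambda+\sigma_i)/\gamma$ along $\pm\hat p_i$. Thus

$$\sigma_{i+1}+\lambda\le(1+20/\gamma)(\sigma_i+\lambda),$$

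which completes the induction.

The set $A_N$ consists of the single point $w_N$, so $|w_N-\bar z|=\sigma_N\le\gamma e/20$. By (2.5), $w_N$ satisfies (3.4), a contradiction. ∎

We can now describe the algorithm. Choose any $z^0$, solve the subproblem there, and put $K_0=2$. *Stage $k$* begins with a point $z^k$, its residual $r_k$, and a number $K_k$. It performs a sweep from $w_0=z^k$. A point $w_i$ of the sweep is called *admissible* if

$$|w_i-z^k|+2K_k\,\rho(w_i)\le K_kr_k. \tag{3.8}$$

- If there is an admissible point, the stage is a *success*. Let $z^{k+1}$ be an admissible point of least residual, and put $K_{k+1}=K_k$.
- Otherwise the stage is a *failure*. Put $K_{k+1}=2K_k$. Starting from $z^k$, take ordinary steps $z\mapsto z^+$ until a point with residual at most $r_k/K_{k+1}$ is reached, and call it $z^{k+1}$.

The subproblem already solved at $z^{k+1}$ is carried over to the next stage. Neither $a$ nor $\omega$ has to be known.

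**Theorem 1.** *Suppose $Z\ne\emptyset$, and let the algorithm be run under* (3.1). *Unless it stops at a point of $Z$, the following assertions hold.*

(a) *Every stage ends, and $z^k$ converges to a point $z^\infty\in Z$.*

(b) *If* (L) *holds at $z^\infty$, then $|z^k-z^\infty|=O(q^{\nu_k})$ for some $q<1$. Here $\nu_k$ is the number of subproblems solved before stage $k$.*

(c) *If* (L) *and* (H) *hold at $z^\infty$, there are only finitely many failures. All later stages solve at most $2N$ subproblems each, and*

$$\frac{|z^{k+1}-z^\infty|}{|z^k-z^\infty|}\to0. \tag{3.9}$$

(d) *In* (c), *suppose also that $\omega(t)=O(t^\alpha)$ with $0<\alpha\le1$, and that each test is passed with $\min\{\delta_j,|z^+-z|\}$ in place of $\delta_j$. Then*

$$|z^{k+1}-z^\infty|=O\big(|z^k-z^\infty|^{1+\alpha/(N+2)}\big).$$

*Proof.* (a) By (2.5) and (3.1), a succession of ordinary steps stays bounded. Its errors $|z^+-Pz|$ are therefore summable. By [2, Theorem 1], an infinite such succession would converge, with residuals tending to zero. Hence every stage ends.

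Put $t_k=K_kr_k$. The rules give

$$|z^{k+1}-z^k|\le t_k-2t_{k+1}\ \text{ at a success},\qquad t_{k+1}\le r_k\ \text{ at a failure}. \tag{3.10}$$

In either event $t_{k+1}\le t_k/2$. The displacements at all successes from stage $k$ onward add up to at most $t_k$. The factors $(1-\delta_j)^{-1}$ from (2.5) have product at most $1.02$. Thus for every $\bar z\in Z$,

$$|z-\bar z|\le1.02\big(|z^k-\bar z|+t_k\big), \tag{3.11}$$

where $z$ is any later point $z^j$ or any later ordinary iterate. If stage $k$ is a failure, $t_k$ can be replaced here by $t_{k+1}$, and hence by $r_k$.

It follows that $\{z^k\}$ is bounded. Since $r_k\to0$, it has a cluster point $z^\infty\in Z$. Taking $\bar z=z^\infty$ in (3.11) shows that the $z^k$ and the ordinary iterates all converge to $z^\infty$.

(b) Write $e_k=|z^k-z^\infty|$. In (3.11), let $\bar z$ be the point of $Z$ nearest $z^k$, and let $z$ tend to $z^\infty$. With (2.5) and (2.6) this gives, for large $k$,

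$$e_k\le4\kappa t_k,\qquad\text{and}\qquad e_k\le4\kappa r_k\ \text{ if stage $k$ is a failure}. \tag{3.12}$$

Near $z^\infty$, (2.3) and (2.6) imply $\operatorname{dist}(Pz,Z)^2\le(1-\kappa^{-2})\operatorname{dist}(z,Z)^2$. Since the tolerances tend to zero, all sufficiently late ordinary steps reduce the distance to $Z$ by a fixed factor $\theta<1$. After $i$ such steps from $z^k$, the residual is at most $2\kappa\theta^ir_k$.

A late failure therefore uses $O(\log K_k)$ subproblems, and it has $t_k/t_{k+1}\ge K_k$. A success uses at most $2N$ subproblems, and it has $t_k/t_{k+1}\ge2$. In both cases $\nu_{k+1}-\nu_k\le B\log(t_k/t_{k+1})$ for a constant $B$. Summing over $k$ and using (3.12) proves (b).

(c) Let $\varepsilon_k$ be the number $\varepsilon$ of Proposition 5 for the sweep of stage $k$, with $\bar z=z^\infty$ and the least permissible $\delta$. By (H) and (3.1), $\varepsilon_k\to0$.

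Suppose there were infinitely many failures, so that $K_k\to\infty$. At a late failure, apply Proposition 5 with $\gamma=1/(16\kappa)$. By (3.12), it yields a point $w_i$ with $|w_i-z^k|\le8\kappa r_k$ and $\rho(w_i)\le r_k/4$. This point is admissible once $K_k\ge16\kappa$, which contradicts failure.

Thus eventually every stage is a success, and $K_k$ has a constant value $K$. For such $k$, (3.10) gives

$$e_k\le(t_k-2t_{k+1})+t_{k+1}=K(r_k-r_{k+1}). \tag{3.13}$$

Let $\gamma\in(0,1]$ satisfy $\varepsilon_k\le(\gamma/21)^{N+2}$, and take $w_i$ as in (3.4). Then $\rho(w_i)\le K\gamma r_k$, and

$$|w_i-z^k|+2K\rho(w_i)\le e_k+(1+2K)\gamma e_k\le Kr_k-Kr_{k+1}+3K^2\gamma r_k.$$

If $r_{k+1}>3K\gamma r_k$, then $w_i$ would be admissible and would have a smaller residual than $z^{k+1}$. This is impossible, so $r_{k+1}\le3K\gamma r_k$.

We have $e_{k+1}\le Kr_{k+1}$ by (3.13), and $r_k\le1.02e_k$ by (2.5). Taking the infimum over the permissible $\gamma$, we conclude that for all large $k$,

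$$e_{k+1}\le65K^2\,\varepsilon_k^{1/(N+2)}\,e_k. \tag{3.14}$$

This proves (3.9).

(d) A subproblem posed within $4e_k$ of $z^\infty$ now has tolerance at most $5e_k$, by (2.5). Hence $\varepsilon_k=O(e_k^\alpha)$, and (3.14) applies. ∎

Since the late stages in (c) have bounded size, (3.9) implies $|z^k-z^\infty|^{1/\nu_k}\to0$. The convergence is therefore superlinear also when it is measured against the total number of subproblems.

**Corollary.** *Suppose $C$ is polyhedral, $f_0$ is quadratic, $F$ is affine, and $Z\ne\emptyset$. If the subproblems are solved exactly, the algorithm stops at a point of $Z$ after finitely many of them.*

*Proof.* Otherwise Proposition 2(d) gives $\varepsilon_k=0$ for large $k$. Then (3.14) gives $e_{k+1}=0$, so that $r_{k+1}=0$, a contradiction. ∎

## 4. Dual application: multipliers under a fixed penalty

In the dual case write $y^k$ for $z^k$, and let $x^k\in C$ be the approximate minimizer obtained at $y^k$.

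**Theorem 2.** *Suppose* (D) *has an optimal solution and a finite value. Run the algorithm of §3 with any fixed $c>0$, test* (2.1), *and tolerances* (3.1). *Unless it stops at a solution of* (D), *the sequence $y^k$ converges to a solution $y^\infty$, and*

$$|f_0(x^k)-\max g|+\max\{0,f_1(x^k),\dots,f_m(x^k)\}=O(|y^k-y^\infty|). \tag{4.1}$$

*If* (L) *and* (H) *hold at $y^\infty$, the stages eventually contain at most $2m$ minimizations, and $|y^{k+1}-y^\infty|=o(|y^k-y^\infty|)$. This is the case under either of the following assumptions:*

(a) *The data are definable in an o-minimal structure, and* (L) *holds at $y^\infty$.*

(b) *The data are definable in an o-minimal structure, $C$ is polyhedral, and $l$ has a saddle point near whose primal component the $f_i$ extend to functions with Lipschitz continuous gradients.*

*It is also the case, for an arbitrary program* (P), *for almost every perturbation $F+u$ whose dual has a solution with finite value.*

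*Proof.* Everything except (4.1) follows from Theorem 1, Propositions 2 and 3, and the discussion of perturbations in §2.

For (4.1), let $y^+=Y(x^k,y^k)$. Then $F(x^k)\le(y^+-y^k)/c$, so $f_i(x^k)\le r_k/c$ for $i=1,\dots,m$. Also

$$\max g\le l(x^k,y^\infty)\le f_0(x^k)+|y^\infty|r_k/c.$$

On the other hand, $L(x^k,y^k)=f_0(x^k)+(|y^+|^2-|y^k|^2)/2c$ and $\inf L(\cdot,y^k)\le\max g$. Hence (2.1) gives

$$f_0(x^k)-\max g\le\big(|y^k|^2-|y^+|^2+r_k^2\big)/2c=O(r_k).$$

Finally, $r_k\le1.02|y^k-y^\infty|$. ∎

Assumption (b) covers every program with convex polynomial $f_i$ and polyhedral $C$ that has a Kuhn–Tucker point. The primal and dual solution sets may both be unbounded. For such programs, Theorem 1(d) gives an order of convergence greater than one when its tighter test is used.

We next show that (H) cannot simply be omitted, whatever deterministic rule is used to choose the multipliers. The proof is a resisting-oracle construction in the manner of Nemirovski and Yudin [22].

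**Theorem 3.** *Let $\bar c>0$. Consider any deterministic rule that chooses $y^k\in R$ and a penalty $c_k\in(0,\bar c]$ from the exact minimizers and minimum values of the preceding dual-case subproblems. There is a program with $n=m=1$ for which $T^{-1}$ is globally Lipschitz continuous and the dual solution $\bar y$ satisfies*

$$|y^k-\bar y|\ge\beta q^k\quad\text{for all }k.$$

*The constants $\beta,q>0$ depend only on $\bar c$.*

*Proof.* We take $C=R$, $f_1(x)=-x$, and $f_0=h^*$, the conjugate of a differentiable function $h$ whose derivative has all its difference quotients in $[1/2,3/2]$. Then $g=-h$ on $R_+$, and $T^{-1}$ has Lipschitz constant 2.

Let $\eta_k$ minimize $h(\eta)+(\eta-y^k)^2/2c_k$ over $\eta\ge0$. The $k$th subproblem has minimizer $h'(\eta_k)$ and value $-h(\eta_k)-(\eta_k-y^k)^2/2c_k$. These are unaffected by any change in $h$, within the stated class, that vanishes near $\eta_k$.

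Fix $\sigma\in(0,1/4]$ and a $C^2$ function $\chi$, supported in $[-1,1]$, with $|\chi''|\le1/2$ and $\chi(t)=-\sigma t$ for $|t|\le1/2$. Such a function exists when $\sigma$ is small. Put $q=\sigma/(2(1+\bar c))$.

We construct functions $h_k$ and numbers $\zeta_k$ such that $h_k'(y)=y-\zeta_k$ on $I_k=[\zeta_k-q^k,\zeta_k+q^k]$. Start with $\zeta_0=1$ and $h_0(y)=(y-1)^2/2$. When the rule has chosen $y^k$ and $c_k$, select $\tau=\pm1$ with $\tau(y^k-\zeta_k)\le0$, and set

$$h_{k+1}(y)=h_k(y)+q^{2k}\chi\big(\tau(y-\zeta_k)/q^k\big),\qquad\zeta_{k+1}=\zeta_k+\tau\sigma q^k.$$

Answer the $k$th subproblem according to $h_{k+1}$.

Because $\sigma+q\le1/2$, we have $I_{k+1}\subset I_k\cap[1/2,3/2]$ and $h_{k+1}'(y)=y-\zeta_{k+1}$ on $I_{k+1}$. Moreover $1/2\le h_{k+1}''\le3/2$ everywhere, and $|y^k-\zeta_{k+1}|\ge\sigma q^k$.

If $\eta_k$ belonged to $I_{k+1}$, its optimality condition would give

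$$|y^k-\zeta_{k+1}|=(1+c_k)|\eta_k-\zeta_{k+1}|\le\sigma q^k/2,$$

which is false. Since all later modifications are supported in $I_{k+1}$, they leave the $k$th answer unchanged.

The functions $h_k$ and their derivatives converge uniformly. The limit $h$ belongs to the stated class and is consistent with all the answers. Its minimizer is $\bar y=\lim\zeta_k$, which lies in every $I_{k+1}$. Hence $|y^k-\bar y|\ge\sigma q^k-q^{k+1}\ge\sigma q^k/2$. ∎

## 5. Minimax application: primal and dual convergence together

**Theorem 4.** *Suppose $l$ has a saddle point. Run the algorithm of §3 in the minimax case with any fixed $c>0$, test* (2.2), *and tolerances* (3.1). *Unless it stops at a saddle point, $(x^k,y^k)$ converges to a saddle point $z^\infty=(x^\infty,y^\infty)$.*

*Assume further that* (L) *holds at $z^\infty$, as it does when $T^{-1}$ is Lipschitz continuous at the origin, and that one of the following is true:*

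(a) *The data are definable in an o-minimal structure.*

(b) *$C$ is polyhedral, and the $f_i$ extend to $C^2$ functions near $x^\infty$.*

(c) *$P$ is directionally differentiable at $z^\infty$.*

*Then the stages eventually contain at most $2(n+m)$ minimizations, and*

$$|(x^{k+1},y^{k+1})-z^\infty|=o\big(|(x^k,y^k)-z^\infty|\big).$$

*For an arbitrary program* (P), *this conclusion holds for almost every perturbation $(v,u)$ whose Lagrangian has a saddle point.*

*Proof.* Combine Theorem 1 with Proposition 2 and the discussion following it. ∎

An extrapolated point $z^k$ need not belong to $C\times R^m_+$. The point $z^+$ returned by its subproblem does belong to this set. By (2.5) it satisfies $|z^+-z^\infty|\le1.02|z^k-z^\infty|$, so the same error estimates apply to it.

## 6. Concluding comments

The third algorithm of [1], proximal minimization, can be treated in the same way when (P) is feasible. Let $f$ be the essential objective function, and take $T=\partial f$, $J=I$, $\phi_x=f+|\cdot-x|^2/2c$, $z^+=\xi$ and test (2.2). Proposition 1 then holds by the properties of the Moreau envelope, and §3 applies without change.

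The corollary in §3 extends the finite termination in [1, Theorem 6], for the modified algorithm, to quadratic objectives and to the proximal method of multipliers.

The results have definite limits. They concern the extrapolated methods, since the original methods with fixed $c$ are in general only linearly convergent. When (H) fails, the linear ratio in Theorem 1(b) may be worse than the one in [1]. The cost of a sweep grows with $N$, and the exponent in (3.14) deteriorates with it, so the theorems are asymptotic and finite-dimensional. We make no claim about numerical performance on large problems. Whether (L) can be dispensed with for all semialgebraic programs is left open.

## References

[1] Rockafellar, R. T. (1976). Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming. *Math. Oper. Res.* **1** 97–116.

[2] Rockafellar, R. T. (1976). Monotone Operators and the Proximal Point Algorithm. *SIAM J. Control Optim.* **14** 877–898.

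[3] Luque, F. J. (1984). Asymptotic Convergence Analysis of the Proximal Point Algorithm. *SIAM J. Control Optim.* **22** 277–293.

[4] Cui, Y., Sun, D. and Toh, K.-C. (2019). On the R-Superlinear Convergence of the KKT Residuals Generated by the Augmented Lagrangian Method for Convex Composite Conic Programming. *Math. Programming* **178** 381–415.

[5] Rockafellar, R. T. (2023). Generic Linear Convergence through Metric Subregularity in a Variable-Metric Extension of the Proximal Point Algorithm. *Comput. Optim. Appl.* **86** 1327–1346.

[6] Li, X., Rockafellar, R. T. and Sun, D. (2026). Semidefinite Implementations of the Proximal Point Algorithm and Consequences for Progressive Decoupling in Optimization. arXiv:2609.23519.

[7] Bertsekas, D. P. (1982). *Constrained Optimization and Lagrange Multiplier Methods.* Academic Press.

[8] Burke, J. V. and Qian, M. (2000). On the Superlinear Convergence of the Variable Metric Proximal Point Algorithm Using Broyden and BFGS Matrix Secant Updating. *Math. Programming* **88** 157–181.

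[9] Themelis, A. and Patrinos, P. (2019). SuperMann: A Superlinearly Convergent Algorithm for Finding Fixed Points of Nonexpansive Operators. *IEEE Trans. Automat. Control* **64** 4875–4890.

[10] Qi, L. and Sun, J. (1993). A Nonsmooth Version of Newton's Method. *Math. Programming* **58** 353–367.

[11] Facchinei, F., Fischer, A. and Herrich, M. (2014). An LP-Newton Method: Nonsmooth Equations, KKT Systems, and Nonisolated Solutions. *Math. Programming* **146** 1–36.

[12] Potra, F. A., Qi, L. and Sun, D. (1998). Secant Methods for Semismooth Equations. *Numer. Math.* **80** 305–324.

[13] Oikonomidis, K. A., Bodard, A., Laude, E. and Patrinos, P. (2023). Global Convergence Analysis of the Power Proximal Point and Augmented Lagrangian Method. arXiv:2312.12205.

[14] Jacobson, D. H. and Oksman, W. (1972). An Algorithm That Minimizes Homogeneous Functions of N Variables in N + 2 Iterations and Rapidly Minimizes General Functions. *J. Math. Anal. Appl.* **38** 535–552.

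[15] Charisopoulos, V. and Davis, D. (2024). A Superlinearly Convergent Subgradient Method for Sharp Semismooth Problems. *Math. Oper. Res.* **49**.

[16] van den Dries, L. and Miller, C. (1996). Geometric Categories and O-Minimal Structures. *Duke Math. J.* **84** 497–540.

[17] Dontchev, A. L. and Rockafellar, R. T. (2014). *Implicit Functions and Solution Mappings*, 2nd ed. Springer.

[18] Rockafellar, R. T. and Wets, R. J-B. (1998). *Variational Analysis.* Springer.

[19] Robinson, S. M. (1981). Some Continuity Properties of Polyhedral Multifunctions. *Math. Programming Study* **14** 206–214.

[20] Mignot, F. (1976). Contrôle dans les inéquations variationnelles elliptiques. *J. Functional Analysis* **22** 130–185.

[21] Hoffman, A. J. (1952). On Approximate Solutions of Systems of Linear Inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

[22] Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
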